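\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\Conv}{Conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FOP}{\mathbf{FOP}}
\newcommand{\true}{\mathrm{true}}

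\title[Which Constraints Can Be Learned]{Inverse Mixed-Integer Programming:\\ Which Constraints Can Be Learned,\\ and with How Many Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Inverse optimization fits a mixed-integer linear program (MILP) to observed optimal decisions. When the constraints and the objective are both unknown, the existing finite-sample guarantee assumes that the constraint parameters form a lattice. We determine what is possible without this assumption.

For every compact and continuous constraint template, the minimax probability that the fitted program decides wrongly after $N$ observations has order $\min\{1,(d+D+\log w)/N\}$. Here $d$ is the VC dimension of the template, $D$ is the number of objective weights, and $w$ is the largest number of tightest constraint systems that data can leave open. Learning the constraints first and the objective second attains this rate. For linear templates with a convex parameter set, either a lattice condition holds or the minimax error is $1$ for every $N$. For rational polytopes, the same condition separates polynomially many MILP solves from $\Sigma_2^p$-hardness.

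We then show that an unknown constraint matrix can be learned, but in general only by a program with more rows than the true one. For $m$ unknown rows with $p$ coefficients each, exactly $(m-1)p+\min\{p,D\}$ rows are necessary and sufficient. For programs in standard form with $D$ variables, the threshold is $mD+O(m)$.
\end{abstract}

\maketitle

\section{Introduction}

A planner who solves a mixed-integer linear program (MILP) every day leaves a record of states and decisions. Data-driven inverse optimization tries to turn this record back into a program that can be inspected, modified, and solved at new states \citep{ahuja2001,aswani2018}. If the constraints are known and the data are noiseless, the statistical problem is understood: with $D$ objective weights and $N$ observations, the best achievable probability of a wrong decision has order $D/N$ \citep{fatemi2026}. This rate does not depend on the size of the program.

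\citet{kitaoka2025} gave a finite-sample guarantee for MILPs in which the constraints are unknown too. That method takes the tightest constraints under which all observed decisions are feasible, and then fits the objective. Tightest constraints exist because the parameters are assumed to form a lattice and to enter through lattice homomorphisms. Many ordinary models violate this assumption. An unknown processing time in an equality does, as do two unknown capacities with a known sum and the unknown weights of a knapsack.

This raises two questions. Does the lattice assumption reflect a limit of one algorithm, or of inverse optimization itself? And what can be done when it fails?

In this paper, we answer both. For linear parameterizations over a convex set, a lattice condition is necessary for \emph{every} estimator. Without it, no sample size that depends only on the unknown part of the model is enough. The remedy is to fit a program with redundant rows, and for an unknown constraint matrix we find the exact number required.

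\paragraph{Contributions}
(i) We determine the minimax error of every constraint template up to a universal constant, and show that a two-stage method attains it (Theorem~\ref{thm:rate}). The rate involves a combinatorial quantity that we call the width.
(ii) For convex linear templates, we prove that the error is $O(1/N)$ under the lattice condition and equals $1$ otherwise (Corollary~\ref{cor:dichotomy}).
(iii) For rational polyhedral templates, we prove that the same condition decides the computational complexity of fitting the data (Theorem~\ref{thm:complexity}).
(iv) For $m$ unknown rows with $p$ coefficients each, we prove that the error tends to $0$ if the fitted program may have $(m-1)p+\min\{p,D\}$ rows, and equals $1$ if it has one row fewer (Theorem~\ref{thm:rows}).
(v) For a completely unknown system $Ax\le b$ with $m$ rows and $D$ variables, we show that about $mD$ rows are necessary and sufficient (Theorem~\ref{thm:standard}).

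Table~\ref{tab:compare} places these results next to the previous ones.

\begin{table}[ht]
\caption{Guarantees for noiseless inverse optimization with an unknown objective. Except in the second line, the error is the probability of a wrong decision.}
\label{tab:compare}
\centering\small
\begin{tabular}{p{3.1cm}p{3cm}p{5.2cm}}
\toprule
Reference & Constraints & Guarantee\\
\midrule
\citet{fatemi2026} & known & $\Theta(D/N)$\\
\citet{kitaoka2025} & lattice template & suboptimality loss $O(\sqrt{D/N})$, given recovery of the constraints\\
Theorem~\ref{thm:rate} & any template & $\Theta(\min\{1,(d+D+\log w)/N\})$\\
Theorem~\ref{thm:rows} & $m$ unknown rows, $K$ fitted rows & tends to $0$ if and only if $K\ge(m-1)p+\min\{p,D\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Learning constraints and objectives}
The closest work is \citet{kitaoka2025}, from which we take the two-stage design. \citet{aswani2018} prove consistency for convex forward problems, and \citet{ren2025} learn feasible regions under a known objective. \citet{paulus2021} fit constraints and costs by gradient methods. \citet{kumar2020} give learnability results for MAX-SAT models from both positive and negative examples. For known constraints, \citet{kitaoka2026} bounds the error of all consistent weights in terms of the number of candidate solutions. Our upper bounds do not depend on that number.

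\paragraph{Computational complexity}
Inverse MILP with known constraints is coNP-complete \citep{bulut2021}. Completeness for $\Sigma_2^p$ is known for counterfactual explanations of integer programs \citep{engelhardt2025} and for partial inverse problems \citep{grune2026}, where the optimal solution is only partly prescribed. Theorem~\ref{thm:complexity} concerns fully observed solutions and classifies every fixed polyhedral template.

\paragraph{Statistical learning theory}
An estimator that must return a member of the true model class is called proper. \citet{daniely2014} constructed a multiclass problem that is learnable, but not properly. Our lower bounds use the idea behind their example, which is to correlate the distribution of states with the target, together with the unseen-point argument of \citet{ehrenfeucht1989}. Proper binary classification is studied by \citet{bousquet2020}, and proper learning from positive examples by \citet{bendavid2026}.

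Our upper bounds adapt several known devices. The second stage is a maximum-margin program, as in \citet{daniely2014} and \citet{fatemi2026}, and we analyze it by the block argument of \citet{bousquet2020}. Lemma~\ref{lem:violation} extends to lists the halving recursion that \citet{hanneke2016} used for intersection-closed classes. Approximating a halfspace from one side by Carath\'eodory's theorem in the dual is the idea behind the containers of \citet{braverman2021}. The committee in Appendix~\ref{app:exact} is built as in \citet{moran2016} and \citet{montasser2019}. The additional step there merges the committee into one program with the least possible number of rows.

\section{Background}

We write $[k]=\{1,\dots,k\}$, $e_i$ for a standard basis vector, $\one$ for the all-ones vector, and $\Delta=\{\theta\in\R^D_{\ge0}\mid\one^\top\theta=1\}$. The case $D=1$ is that of a known objective.

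\subsection{Inverse Optimization}

A \emph{state} $s$ is the known part of a forward problem. It includes a set $\X(s)$ of decisions, which is a finite union of polytopes in a space of any dimension, and an affine feature map $f(\cdot,s)$ with values in $\R^D$. A \emph{constraint system} $C$ assigns to each state a region $\X(C,s)\subset\X(s)$, again a finite union of polytopes and possibly empty. We call $C$ \emph{tighter} than $C'$ if $\X(C,s)\subset\X(C',s)$ for all $s$. A \emph{model} is a pair $(\theta,C)$ with $\theta\in\Delta$, and its forward problem is
\[
\FOP(\theta,C,s)=\argmax\{\theta^\top f(x,s)\mid x\in\X(C,s)\}.
\]
An \emph{observation} is a pair $\omega=(s,y)$ with $y\in\X(s)$. The model \emph{explains} $\omega$ if $y\in\FOP(\theta,C,s)$. It \emph{imitates} $\omega$ if $\FOP(\theta,C,s)=\{y\}$.

\begin{assumption}\label{ass:data}
The observations $\omega_1,\dots,\omega_N$ are independent with law $P$, and a true model $(\theta^\true,C^\true)$ imitates every observation in the support of $P$. To avoid questions of measurability, $P$ has countable support.
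\end{assumption}

The \emph{error} $\err(\theta,C)$ is the probability that the model does not imitate a fresh observation. We also write $\viol(C)=P\{(s,y)\mid y\notin\X(C,s)\}$. An \emph{estimator} is any rule, possibly randomized, that maps the sample to a model in a prescribed output class. Its computation is unrestricted. The \emph{minimax error} is
\[
R_N=\inf_{\text{estimators}}\ \sup_P\ \E\err(\hat\theta,\hat C),
\]
where $P$ ranges over the laws that satisfy Assumption~\ref{ass:data} for some model in the true class. All our lower bounds hold even for the probability of failing to \emph{explain} a fresh observation, so they do not rest on ties.

\subsection{Problem Setting}

We study two kinds of model class.

\begin{definition}[Templates]\label{def:template}
A \emph{template} is a compact metric space $\Phi$ with a family $U$ of continuous real functions on $\Phi$, not all constant. A state specifies finitely many rows
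\[
h_j(x,s)+u_{j,x,s}(\phi)\le0,\qquad u_{j,x,s}\in U,
\]
which define $\X(\phi,s)$. Only $\phi\in\Phi$ is unknown. Every state for which these regions are finite unions of polytopes is allowed. The true class and the output class are both $\Delta\times\Phi$.

The template is \emph{convex linear} if $\Phi\subset\R^p$ is convex and $U$ consists of linear functions. It is \emph{rational polyhedral} if, in addition, $\Phi$ is a rational polytope and these functions are rational.
\end{definition}

Constraints $g_j(x,\phi,s)\le0$ that are continuous in $\phi$ fit this definition with $U=\{g_j(x,\cdot,s)\}$. Our lower bounds for templates use only \emph{right-hand-side states}, in which $h_j$ is affine in $x$ and $u_{j,x,s}$ does not depend on $x$.

\begin{definition}[Unknown rows]\label{def:rows}
A state specifies affine maps $h_1(\cdot,s),\dots,h_m(\cdot,s)$ with values in $\R^p$. The true constraints are
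\[
a_j^\top h_j(x,s)\le0,\qquad j\in[m],
\]
with unknown $a_1,\dots,a_m\in\R^p$. The estimator returns $\hat\theta\in\Delta$ and at most $K$ inequalities $\hat a_k^\top h(x,s)\le\hat b_k$, where $h=(h_1,\dots,h_m)$, $\hat a_k\in\R^{mp}$ and $\hat b_k\in\R$. We denote the minimax error by $R_N(K)$.
\end{definition}

\subsection{Learning Constraints}

Fix a template. A \emph{version set} is a set $\{\phi\in\Phi\mid u_i(\phi)\le c_i,\ i\in[k]\}$ with $k\ge0$, $u_i\in U$ and $c_i\in\R$. The parameters under which finitely many given decisions are feasible form a version set.

Write $\phi\preceq\psi$ if $u(\phi)\le u(\psi)$ for all $u\in U$. In that case $\psi$ is tighter than $\phi$. Two parameters are \emph{equivalent} if each precedes the other. By compactness and Zorn's lemma, every element of a version set precedes a maximal element of that set.

\begin{definition}
The \emph{width} $w$ is the supremum, over version sets, of the number of inequivalent maximal elements. The \emph{VC dimension} $d$ is the supremum of all $k$ for which there are version sets $F_1,\dots,F_k$ such that each subset of $[k]$ equals $\{i\mid\phi\in F_i\}$ for some $\phi\in\Phi$.
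\end{definition}

Since some $u\in U$ is nonconstant, $d\ge1$. We say that the \emph{lattice condition} holds if
\begin{equation}\label{eq:L}
\forall\phi,\phi'\in\Phi\ \ \exists\phi''\in\Phi\ \ \forall u\in U:\quad u(\phi'')=\max\{u(\phi),u(\phi')\}.\tag{L}
\end{equation}
We call $\phi''$ a join of $\phi$ and $\phi'$. Condition \eqref{eq:L} is the part of the assumption of \citet{kitaoka2025} that concerns joins, stated without coordinates.

\begin{proposition}\label{prop:width}
A template has $w=1$ if and only if \eqref{eq:L} holds. For a convex linear template, $d\le p$ if \eqref{eq:L} holds, and $w=\infty$ if it fails.
\end{proposition}

The proof is in Appendix~\ref{app:lattice}.

\subsection{Learning Objective Function}

Let $C$ be a constraint system and $\omega=(s,y)$ an observation. If $y\in\X(C,s)$, let $Q(C,\omega)$ be the set of $\vartheta\in\R^D$ such that
\[
\vartheta^\top\bigl(f(y,s)-f(x,s)\bigr)\ge1\quad\text{for all vertices }x\ne y\text{ of }\Conv\X(C,s).
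\]
Otherwise let $Q(C,\omega)=\R^D$. For an index set $I$, we fit weights by solving
\begin{equation}\label{eq:qp}
\min\bigl\{\|\vartheta\|_2\ \big|\ \vartheta\ge0,\ \one^\top\vartheta\ge1,\ \vartheta\in Q(C,\omega_i)\text{ for }i\in I\bigr\}.
\end{equation}
If this program is feasible, it has a unique solution.

\section{Proposed Method}\label{sec:method}

Without a lattice there may be no tightest constraint system. Algorithm~\ref{alg:main} therefore keeps a list, and lets the second stage choose from it. Throughout, $n=\lfloor N/2\rfloor$.

\begin{algorithm}[ht]
\caption{Listing constraints and then learning the objective}\label{alg:main}
\begin{algorithmic}[1]
\STATE From $\omega_1,\dots,\omega_n$, build a finite list $\cL$ of constraint systems
\STATE Find any $\hat C\in\cL$ for which \eqref{eq:qp} with $I=\{n+1,\dots,2n\}$ is feasible
\STATE Let $\vartheta$ be the solution, and return $(\vartheta/\one^\top\vartheta,\ \hat C)$
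\end{algorithmic}
\end{algorithm}

For a template, let $F_n$ be the version set of the first $n$ observed decisions. The list contains one representative of each class of maximal elements of $F_n$. Thus $|\cL|\le w$, and some member is tighter than the truth. Under \eqref{eq:L}, this is the first stage of \citet{kitaoka2025}.

For unknown rows, consider the cones
\[
V_j=\{a\in\R^p\mid a^\top h_j(y_i,s_i)\le0\text{ for }i\in[n]\}.
\]
Let $G_j$ be the set of unit vectors in $V_j$ that satisfy $p-1$ linearly independent equations among $a^\top h_j(y_i,s_i)=0$ ($i\in[n]$) and $a^\top e_l=0$ ($l\in[p]$). A member of the list chooses, for each $j$, at most $p$ vectors $a\in G_j$ and imposes $a^\top h_j(x,s)\le0$ for each of them. It has at most $mp$ rows.

The intersection of $V_j$ with a closed orthant is a pointed cone whose extreme rays are spanned by members of $G_j$. By Carath\'eodory's theorem,
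\begin{equation}\label{eq:cara}
\text{each }a\in V_j\text{ is a nonnegative combination of at most }p\text{ members of }G_j.
\end{equation}
The true row $a_j$ lies in $V_j$. Hence this list also has a member that is tighter than the truth.

\begin{proposition}\label{prop:list}
Fix $\omega_1,\dots,\omega_n$, and suppose that some member of $\cL$ is tighter than $C^\true$. Then Algorithm~\ref{alg:main} returns a model, and its expected error is at most
\[
\max_{C\in\cL}\viol(C)+\frac{4(\ln|\cL|+D\ln4+1)}{n}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:list}.

\section{Theory of Imitativeness}

We first ask how hard it is to reproduce a given sample. The input consists of rational observations at right-hand-side states, each described as a bounded rational MILP. The task is to find a model that explains all of them, or to report that none exists.

\begin{theorem}\label{thm:complexity}
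Fix a rational polyhedral template.
\begin{enumerate}
\item If \eqref{eq:L} holds, the task can be solved in polynomial time with an oracle for the forward problem.
\item If \eqref{eq:L} fails, deciding whether a model exists is $\Sigma_2^p$-hard, even for one observation and a known objective.
\end{enumerate}
\end{theorem}

In the second case, no polynomial-time algorithm with access to a MILP solver exists unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. Part (1) combines the argument of \citet{kitaoka2025} with the ellipsoid method, as used by \citet{ahuja2001}. The new statement is the converse (2). Both are proved in Appendix~\ref{app:complexity}.

\section{Statistical Learning Theory}

The upper bounds of this section are proved in Appendix~\ref{app:upper}, and the lower bounds in Appendix~\ref{app:lower}.

\subsection{The Minimax Error of a Template}

\begin{theorem}\label{thm:rate}
For a template, let $\Lambda=d+D+\log_2w$. For every $N\ge2$,
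\[
\frac1{40}\min\Bigl\{1,\frac\Lambda N\Bigr\}\le R_N\le\min\Bigl\{1,\frac{108\,\Lambda}N\Bigr\}.
\]
If $\Lambda<\infty$, Algorithm~\ref{alg:main} attains the upper bound. If $w=\infty$, then $R_N=1$ for every $N$.
\end{theorem}

The first stage of Algorithm~\ref{alg:main} uses only the feasibility of the observed decisions. The theorem shows that a joint search over constraints and objectives cannot improve the worst-case error by more than a constant factor.

The width appears for the following reason. Among incomparable tightest parameters, each admits some decision that the others forbid. An estimator has to commit to one parameter, and the next state may offer exactly the decision that this parameter wrongly admits.

\begin{corollary}\label{cor:dichotomy}
For a convex linear template, $R_N\le108(p+D)/N$ if \eqref{eq:L} holds, and $R_N=1$ for every $N$ if it fails.

If the template is rational polyhedral and \eqref{eq:L} fails, then for each fixed $\varepsilon>0$ an expected error of at least $1-\varepsilon$ is forced by MILPs with $p$ continuous variables, three integer variables, a fixed number of rows, and coefficients of $O(N)$ bits.
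\end{corollary}

\begin{example}
Suppose that $k$ unknown processing times occur in equalities, so that $U=\{\pm\phi_1,\dots,\pm\phi_k\}$. No two parameters are comparable. If $\Phi=[L]^k$ with $L\ge2$, then $w=L^k$ and $d\le\log_2w$, so $R_N$ has order $\min\{1,(k\log L+D)/N\}$. If $\Phi=[0,1]^k$, then $R_N=1$. In the instances that prove this, the features lie in $[0,1]$ and each failure to explain has suboptimality loss $1$.

In the tardiness experiment of \citet{kitaoka2025}, each processing time is split into an upper and a lower bound. This gives $w=1$ and error $O((k+D)/N)$. For real processing times, some such enlargement of the model is therefore necessary.
\end{example}

\subsection{The Number of Rows}

We now measure how much enlargement an unknown constraint matrix requires.

\begin{theorem}\label{thm:rows}
In the setting of Definition~\ref{def:rows}, let
\[
K^*=(m-1)p+\min\{p,D\}.
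\]
\begin{enumerate}
\item If $K<K^*$, then $R_N(K)=1$ for every $N$.
\item If $K\ge K^*$, then $R_N(K)=O((\log N)/N)$, with a constant that depends only on $m$, $p$ and $D$.
\item If $K\ge mp$, Algorithm~\ref{alg:main} gives $R_N(K)=O((mp^2\log N+D)/N)$, with a universal constant.
\end{enumerate}
\end{theorem}

The true number of rows suffices only if $p=1$ or $m=D=1$. In particular, one unknown row can be learned at its true size when the objective is known, and the objective can be learned when the row is known. Learning the two together takes $\min\{p,D\}$ rows.

The phenomenon persists when the rows and the objective all act directly on the same variables. Consider the standard form
\begin{equation}\label{eq:standard}
\max\{\theta^\top x\mid Ax\le b,\ x\in\X(s)\},\qquad\X(s)\subset\R^D,
\end{equation}
where $\theta\in\Delta$, $A\in\R^{m\times D}$ and $b\in\R^m$ are unknown. Let $R_N^{\mathrm{std}}(K)$ be the minimax error of estimators that return such a program with at most $K$ rows.

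\begin{theorem}\label{thm:standard}
Let $D\ge3$. If $K<m(D-2)$, then $R_N^{\mathrm{std}}(K)\ge1/(4mD)$ for every $N$, even when the true $A$ and $b$ are nonnegative. If $K\ge m(D+1)-1$, then $R_N^{\mathrm{std}}(K)\to0$. If $K\ge m(D+1)$, then $R_N^{\mathrm{std}}(K)=O(mD^2(\log N)/N)$.
\end{theorem}

\section{Conclusion}

We have characterized the templates for which constraints and objective can be learned together, and shown that learning them in that order is minimax optimal. For convex linear templates the lattice condition is necessary. For unknown matrices, redundant rows make learning possible, and Theorem~\ref{thm:rows} gives their exact number.

Our results concern noiseless data and the worst case over the known part of the program. The descriptions of the hard instances grow with $N$. Some growth is unavoidable, since on a fixed finite set of states every model that imitates the sample has vanishing error.

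Three questions remain. We do not know whether the constant in Theorem~\ref{thm:rows}(2) can be made polynomial when $D<p$, or whether the factor $p^2$ in part (3) is needed. For the standard form, the two bounds on the threshold differ by $3m-1$.

\begin{thebibliography}{99}\small

\bibitem[Ahuja and Orlin(2001)]{ahuja2001} Ahuja, R.~K. and Orlin, J.~B. (2001). Inverse optimization. \emph{Operations Research}, 49.

\bibitem[Aswani et~al.(2018)]{aswani2018} Aswani, A., Shen, Z.-J., and Siddiq, A. (2018). Inverse optimization with noisy data. \emph{Operations Research}, 66.

\bibitem[Ben-David et~al.(2026)]{bendavid2026} Ben-David, S., Mansouri, F., Mehrotra, A., and Zampetakis, M. (2026). Surprises in proper positive-only learning. arXiv:2606.28309.

\bibitem[Bousquet et~al.(2020)]{bousquet2020} Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}.

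\bibitem[Braverman et~al.(2021)]{braverman2021} Braverman, M., Kol, G., Moran, S., and Saxena, R.~R. (2021). Near optimal distributed learning of halfspaces for two parties. In \emph{COLT}.

\bibitem[Bulut and Ralphs(2021)]{bulut2021} Bulut, A. and Ralphs, T.~K. (2021). On the complexity of inverse mixed integer linear optimization. \emph{SIAM Journal on Optimization}, 31.

\bibitem[Daniely and Shalev-Shwartz(2014)]{daniely2014} Daniely, A. and Shalev-Shwartz, S. (2014). Optimal learners for multiclass problems. In \emph{COLT}.

\bibitem[Ehrenfeucht et~al.(1989)]{ehrenfeucht1989} Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. (1989). A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82.

\bibitem[Engelhardt et~al.(2025)]{engelhardt2025} Engelhardt, F., Kurtz, J., Birbil, \c{S}.~\.{I}., and Ralphs, T. (2025). Counterfactual explanations for integer optimization problems. arXiv:2510.17624.

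\bibitem[Fatemi et~al.(2026)]{fatemi2026} Fatemi, P., Maskan, H., Sra, S., and Mohajerin Esfahani, P. (2026). Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866.

\bibitem[Gr\"otschel et~al.(1988)]{gls1988} Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

\bibitem[Gr\"une et~al.(2026)]{grune2026} Gr\"une, C., Henke, D., Johannes, B., Ley, E., Merkert, M., Orlin, J.~B., and Wulf, L. (2026). On the complexity of partial inverse problems. arXiv:2612.35701.

\bibitem[Hanneke(2016)]{hanneke2016} Hanneke, S. (2016). Refined error bounds for several learning algorithms. \emph{Journal of Machine Learning Research}, 17.

\bibitem[Haussler and Welzl(1987)]{haussler1987} Haussler, D. and Welzl, E. (1987). $\varepsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2.

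\bibitem[Kitaoka(2025)]{kitaoka2025} Kitaoka, A. (2025). Inverse mixed-integer programming: Learning constraints then objective functions. arXiv:2510.04455.

\bibitem[Kitaoka(2026)]{kitaoka2026} Kitaoka, A. (2026). Outperformance inverse optimization: Learning objective functions that outperform agent decisions. arXiv:2610.09890.

\bibitem[Kumar et~al.(2020)]{kumar2020} Kumar, M., Kolb, S., Teso, S., and De Raedt, L. (2020). Learning MAX-SAT from contextual examples for combinatorial optimisation. In \emph{AAAI}.

\bibitem[Matou\v{s}ek(2002)]{matousek2002} Matou\v{s}ek, J. (2002). \emph{Lectures on Discrete Geometry}. Springer.

\bibitem[Montasser et~al.(2019)]{montasser2019} Montasser, O., Hanneke, S., and Srebro, N. (2019). VC classes are adversarially robustly learnable, but only improperly. In \emph{COLT}.

\bibitem[Moran and Yehudayoff(2016)]{moran2016} Moran, S. and Yehudayoff, A. (2016). Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63.

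\bibitem[Pach(1998)]{pach1998} Pach, J. (1998). A Tverberg-type result on multicolored simplices. \emph{Computational Geometry}, 10.

\bibitem[Paulus et~al.(2021)]{paulus2021} Paulus, A., Rol\'inek, M., Musil, V., Amos, B., and Martius, G. (2021). CombOptNet: Fit the right NP-hard problem by learning integer programming constraints. In \emph{ICML}.

\bibitem[Ren et~al.(2025)]{ren2025} Ren, K., Mohajerin Esfahani, P., and Georghiou, A. (2025). Inverse optimization via learning feasible regions. In \emph{ICML}.

\bibitem[Stockmeyer(1976)]{stockmeyer1976} Stockmeyer, L.~J. (1976). The polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3.

\bibitem[Vapnik and Chervonenkis(1971)]{vapnik1971} Vapnik, V.~N. and Chervonenkis, A.~Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16.

\end{thebibliography}

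\appendix

\section{Lattices and Width}\label{app:lattice}

For fixed $\phi$, $\phi'$ and $u$, the equation in \eqref{eq:L} defines a closed set of $\phi''$. By compactness, \eqref{eq:L} holds for $U$ if and only if it holds for every finite subfamily.

\begin{lemma}\label{lem:segment}
Suppose that a convex linear template violates \eqref{eq:L}. Then $w=\infty$.

If the template is rational polyhedral, there are a matrix $W$ with rows in $U$, a rational vector $c$, and rational points $\phi^0,\phi^1$ in $F=\{\phi\in\Phi\mid W\phi\le c\}$ such that $W\phi^0\ne W\phi^1$ and
\begin{equation}\label{eq:segment}
\phi\in\Conv\{\phi^0,\phi^1\},\quad\psi\in F,\quad W\phi\le W\psi\quad\Longrightarrow\quad W\phi=W\psi.
\end{equation}
\end{lemma}

\begin{proof}
Let the rows of $W$ be a finite subfamily that violates \eqref{eq:L}. There are $z,z'\in W\Phi$ whose componentwise maximum $c$ is not in $W\Phi$. Since $W\Phi$ is closed, in the rational polyhedral case we may take $z$ and $z'$ rational. The compact convex set $Z=WF$ contains $z$ and $z'$. It has no greatest element in the componentwise order, because such an element would equal $c$.

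For a vector $\lambda$ with positive entries, let $M(\lambda)$ be the set of maximizers of $\lambda^\top\zeta$ over $\zeta\in Z$. This set is convex and consists of maximal elements of $Z$. We claim that the sets $M(\lambda)$ cannot all be singletons drawn from one finite set. Otherwise the sets $\{\lambda\mid\zeta\in M(\lambda)\}$ would partition the open orthant into finitely many relatively closed sets. By connectedness, one $\zeta$ would be optimal for every $\lambda$. Letting $\lambda\to e_j$ for each $j$ shows that $\zeta$ would be a greatest element.

If $Z$ had finitely many maximal elements, each $M(\lambda)$ would be a singleton by convexity, contrary to the claim. So it has infinitely many. Each is the image of a $\preceq$-maximal element of $F$, obtained by choosing a preimage and a maximal element above it. Hence $w=\infty$.

If $Z$ is a rational polytope, its singleton faces are its finitely many vertices. By the claim, some $M(\lambda)$ contains two distinct vertices. Let $\phi^0,\phi^1\in F$ be rational preimages of them. The image of the segment between these points lies in $M(\lambda)$, which gives \eqref{eq:segment}.
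\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Under \eqref{eq:L}, version sets are closed under joins. Any two maximal elements are then equivalent to their join, so $w=1$.

Conversely, let $w=1$. Fix $\phi,\phi'\in\Phi$ and a finite $U'\subset U$. The version set given by $u\le\max\{u(\phi),u(\phi')\}$ for $u\in U'$ contains $\phi$ and $\phi'$ and has a greatest element. That element satisfies all these inequalities with equality. So \eqref{eq:L} holds for every finite $U'$, and therefore for $U$.

In view of Lemma~\ref{lem:segment}, it remains to show that $d\le p$ for a linear template satisfying \eqref{eq:L}. Let $F_1,\dots,F_k$ be as in the definition of $d$. Choose $\phi_0$ in all of them, and $\phi_i$ in all but $F_i$. One of the functions $u_i$ defining $F_i$ satisfies $u_i(\phi_i)>u_i(\phi_j)$ for all $j\in\{0,\dots,k\}\setminus\{i\}$. Let $\chi$ be a join of $\phi_0,\dots,\phi_k$, and let $\chi_i$ be a join of all but $\phi_i$. Then $u_j(\chi-\chi_i)$ is positive for $j=i$ and zero for $j\ne i$. The $k$ vectors $\chi-\chi_i$ are thus linearly independent, and $k\le p$.
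\end{proof}

\section{Theory of Imitativeness}\label{app:complexity}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(1)]
Let $F$ be the version set of the observed decisions. If it is empty, no model exists. Otherwise it has a greatest element. By linear programming, find $\phi^{\sup}$ maximizing over $F$ the sum of all $u\in U$ that occur in the input. It agrees with the greatest element on each such $u$. If $(\theta,\phi)$ explains the sample, then so does $(\theta,\phi^{\sup})$, because the regions shrink and still contain the observed decisions.

The weights $\theta\in\Delta$ that explain the sample under $\phi^{\sup}$ form a polytope. Its inequalities come from vertices of mixed-integer hulls and have polynomial encoding length. One forward solve per observation gives a separation oracle. For such a polytope, the ellipsoid method finds a point or proves emptiness in oracle-polynomial time \citep[Chapter~6]{gls1988}.
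\end{proof}

We now build the programs used in part (2) and in Corollary~\ref{cor:dichotomy}. Take $W,c,F,\phi^0,\phi^1$ from Lemma~\ref{lem:segment}, and a row $u$ of $W$ with $u(\phi^0)\ne u(\phi^1)$. For an integer $L\ge1$, set
\[
\phi_t=\phi^0+\frac tL(\phi^1-\phi^0)\quad(t=0,\dots,L-1),\qquad
\tau(\psi,o)=L\,\frac{u(\psi-o\phi^0)}{u(\phi^1-\phi^0)}.
\]
Then $\tau(\phi_t,1)=t$. For $\cR\subset\Z$, consider the following program in the variables $\psi\in\R^p$, $\rho\in\Z$ and $o\in\{0,1\}$:
\begin{equation}\label{eq:gadget}
\begin{aligned}
\text{maximize}\quad&o\\
\text{subject to}\quad&W\phi\le W\psi+(1-o)c,\\
&\psi\in oF,\qquad|\tau(\psi,o)-\rho|\le o/2,\qquad\rho\in\cR\text{ if }o=1.
\end{aligned}
\end{equation}
The feature map is $o\one$, and only the first line of constraints contains the unknown $\phi$. The condition $\psi\in oF$ is linear: multiply the right-hand sides of a description of $F$ by $o$. The only decision with $o=0$ is the zero vector, and it is feasible exactly when $\phi\in F$.

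\begin{lemma}\label{lem:gadget}
(a) If $t\in\{0,\dots,L-1\}\setminus\cR$, then zero is the only feasible decision under $\phi_t$.
(b) For $\phi\in\Phi$, let $\rho(\phi)$ be an integer nearest to $\tau(\phi,1)$. If $\rho(\phi)\in\cR$, then zero is not optimal under $\phi$.
\end{lemma}

\begin{proof}
(a) A feasible decision with $o=1$ has $\psi\in F$ and $W\phi_t\le W\psi$. By \eqref{eq:segment}, $\tau(\psi,1)=t$. Hence $\rho=t\notin\cR$, a contradiction.

(b) If $\phi\notin F$, zero is infeasible. Otherwise $(\psi,\rho,o)=(\phi,\rho(\phi),1)$ is feasible and better.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(2)]
Given a 3-CNF formula $\Psi(\xi,\zeta)$ with $\xi\in\{0,1\}^\ell$, it is $\Sigma_2^p$-complete to decide whether $\Psi(\xi,\cdot)$ is unsatisfiable for some $\xi$ \citep{stockmeyer1976}. Let $L=2^\ell$. Let $\cR$ be the set of integers whose residue modulo $L$ has a binary expansion $\xi$ for which $\Psi(\xi,\cdot)$ is satisfiable.

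To express the last condition of \eqref{eq:gadget}, add binary variables $\xi_i\le o$ and $\zeta_i\le o$, an integer variable $\sigma$, and the equation $\rho=L\sigma+\sum_{i=1}^\ell2^{i-1}\xi_i$. Require the literals of each clause to sum to at least $o$, where the negation of a variable $z$ is written as $o-z$. This is a bounded MILP of polynomial size, and all variables vanish when $o=0$.

Let the observed decision be zero. If some $\Psi(\xi,\cdot)$ is unsatisfiable, Lemma~\ref{lem:gadget}(a) gives a model that explains it. Otherwise $\cR=\Z$, and by Lemma~\ref{lem:gadget}(b) no model does.
\end{proof}

\section{Statistical Learning Theory: Upper Bounds}\label{app:upper}

We use the following fact, obtained by integrating the tail. If $\xi\ge0$, $M\ge1$ and $k>0$, then
\begin{equation}\label{eq:tail}
\Pr(\xi>\varepsilon)\le Me^{-k\varepsilon}\text{ for all }\varepsilon>0\quad\Longrightarrow\quad\E\xi\le\frac{\ln M+1}k.
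\end{equation}

\subsection{The Second Stage}\label{app:list}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Let $C^\circ\in\cL$ be tighter than the truth. Whenever an observed decision $y$ lies in $\X(C^\circ,s)$, it is the unique maximizer of the true objective there. A large multiple of $\theta^\true$ is therefore feasible in \eqref{eq:qp} for $C^\circ$, and the algorithm returns a model.

If $y\in\X(C,s)$ and $\vartheta\in Q(C,\omega)$, every vertex of $\Conv\X(C,s)$ other than $y$ is strictly worse than $y$. So the optimal face is $\{y\}$. It follows that the error is at most $\viol(\hat C)+\xi$, where $\xi=P\{\omega\mid\vartheta\notin Q(\hat C,\omega)\}$.

The solution $\vartheta$ is determined by at most $D$ observations. Indeed, the convex set $\{\vartheta'\ge0\mid\one^\top\vartheta'\ge1,\ \|\vartheta'\|_2<\|\vartheta\|_2\}$ and the $n$ sets $Q(\hat C,\omega_i)$ have no common point. By Helly's theorem, some subfamily of at most $D+1$ sets has none. It includes the first set, since the others contain $\vartheta$. Any index set that contains the remaining indices, of which there are at most $D$, gives the same optimal value and hence the same solution.

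If $n<2D$, the claimed bound exceeds $1$. Otherwise divide the second half of the sample into $2D$ fixed blocks of size at least $\lfloor n/(2D)\rfloor$. Then $\vartheta$ is the solution for some $D$ of the blocks, and it satisfies the constraints of the other blocks, which contain at least $n/4$ observations. For a fixed $C$ and a fixed choice of $D$ blocks, the solution is independent of the other blocks. A union bound gives $\Pr(\xi>\varepsilon)\le|\cL|\,4^De^{-\varepsilon n/4}$. Now apply \eqref{eq:tail}.
\end{proof}

\subsection{Templates}

\begin{lemma}\label{lem:violation}
Let $d,w<\infty$, and let $\nu_n=\max_{\phi\in F_n}\viol(\phi)$. Then $\E\nu_n\le(32d+8\log_2w)/n$.
\end{lemma}

\begin{proof}
Let $\omega_1,\omega_2,\dots$ be independent with law $P$. Let $A(\phi)$ be the set of observations whose decision is infeasible under $\phi$. These sets form a class of VC dimension at most $d$, and $\phi\preceq\psi$ implies $A(\phi)\subset A(\psi)$. In particular, the maximum defining $\nu_n$ is attained on the list $\cL$ of maximal elements of $F_n$.

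Condition on $\omega_1,\dots,\omega_n$. The \emph{trace} of $\phi\in F_n$ is $\{i\in\{n+1,\dots,3n\}\mid\omega_i\in A(\phi)\}$. Let $\mathcal T$ be the set of traces, and let $J=\{2n+1,\dots,3n\}$. A parameter $\phi\in F_n$ lies in $F_{2n}$ exactly when its trace is contained in $J$. Let $Y$ be the largest size of a trace contained in $J$. Since the observations indexed by $J$ are independent of $F_{2n}$, we have $\E Y\ge n\,\E\nu_{2n}$.

Exchange $\omega_{n+i}$ and $\omega_{2n+i}$ with probability $1/2$, independently for each $i\in[n]$. This preserves the joint law. A given trace $T$ is moved into $J$ with probability at most $2^{-|T|}$. Hence
\[
\E2^Y\le\E\sum_{T\in\mathcal T,\ T\subset J}2^{|T|}\le\E|\mathcal T|.
\]
Each trace is contained in the trace of some $\psi\in\cL$, whose size $k_\psi$ is binomial with parameters $2n$ and $\viol(\psi)\le\nu_n$. By Sauer's lemma,
\[
\E|\mathcal T|\le\sum_{\psi\in\cL}\E\sum_{i\le d}\binom{k_\psi}i
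\le\sum_{\psi\in\cL}16^d\,\E\Bigl(1+\frac1{16}\Bigr)^{k_\psi}
\le w\,16^de^{n\nu_n/8}.
\]
Jensen's inequality now gives $n\,\E[\nu_{2n}\mid\omega_1,\dots,\omega_n]\le\log_2w+4d+n\nu_n/4$.

Remove the conditioning, and put $\alpha_n=n\,\E\nu_n$. Then $\alpha_{2n}\le2\log_2w+8d+\alpha_n/2$ and $\alpha_1\le1$. By induction, $\alpha_n\le4\log_2w+16d$ whenever $n$ is a power of two. Since $\nu_n$ is nonincreasing, the general case loses at most a factor of two.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
Assume $\Lambda<\infty$. By Proposition~\ref{prop:list} and Lemma~\ref{lem:violation}, the expected error is at most
\[
\frac{32d+8\log_2w+4\ln w+4D\ln4+4}n\le\frac{36\Lambda}n\le\frac{108\Lambda}N.\qedhere
\]
\end{proof}

\subsection{Unknown Rows}

\begin{proof}[Proof of Theorem~\ref{thm:rows}(3)]
We may assume $n\ge2p$, since the bound is otherwise trivial. Let $\mu_j$ be the largest probability that a fresh observation has $a^\top h_j(y,s)>0$, over $a\in G_j$. Set $\mu_j=0$ if $G_j$ is empty.

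A member of $G_j$ is specified by $p-1$ equations and a sign. There are at most $M=2(n+p)^{p-1}$ such specifications. Each depends on fewer than $p$ observations, and its vector belongs to $G_j$ only if it satisfies the inequalities of all the others. Hence $\Pr(\mu_j>\varepsilon)\le Me^{-\varepsilon n/2}$, and \eqref{eq:tail} gives
\begin{equation}\label{eq:mu}
\E\mu_j=O\bigl(p(\log N)/N\bigr).
\end{equation}
Every $C\in\cL$ has $\viol(C)\le p\sum_j\mu_j$, and $|\cL|\le(M+1)^{mp}$. The claim follows from Proposition~\ref{prop:list}.
\end{proof}

\subsection{Attaining the Threshold}\label{app:exact}

If $D\ge p$, then $K^*=mp$, and part (2) of Theorem~\ref{thm:rows} follows from part (3). For $D<p$, we have to replace the last unknown row by only $D$ rows. We use four classical results.

\begin{itemize}
\item \emph{Nets} \citep{haussler1987}. Given a set system of VC dimension at most $v$ and a finitely supported distribution, there is a subset of the support, of size bounded in terms of $v$ and $\varepsilon$, that meets every set of probability at least $\varepsilon$.
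\item \emph{Approximations} \citep{vapnik1971}. In the same setting, there is a multiset in the support, of a size depending only on $v$ and $\varepsilon$, in which the frequency of every set is within $\varepsilon$ of its probability.
\item \emph{Centerpoints} \citep[Chapter~1]{matousek2002}. The convex hull of a finite multiset in $\R^p$ has a point such that every closed halfspace containing it contains at least a $1/(p+1)$ fraction of the multiset.
\item \emph{Selection} \citep{pach1998}. There is $c_D>0$ with the following property. Given $D$ disjoint $k$-point sets in general position in $\R^{D-1}$, one can choose at least $c_Dk$ points from each so that all simplices with one chosen vertex from each set have a common point.
\end{itemize}

Say that $(a,\theta)\in\R^p\times\Delta$ \emph{accepts} $(z,v)\in\R^p\times\R^D$ if $a^\top z\le0$ and $\theta^\top v\ge0$. The next lemma merges a committee of such pairs into one objective and $D$ rows.

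\begin{lemma}\label{lem:merge}
There is $\eta=\eta(p,D)>0$ with the following property. For any pairs $(a^1,\theta^1),\dots,(a^k,\theta^k)\in\R^p\times\Delta$, there are $\hat\theta\in\Delta$ and $\hat a_1,\dots,\hat a_D\in\Conv\{a^1,\dots,a^k\}$ such that every $(z,v)$ satisfying
\begin{equation}\label{eq:survive}
\hat\theta^\top v\ge0\qquad\text{and}\qquad\hat a_l^\top z\le0\quad(l\in[D])
\end{equation}
is accepted by at least $\eta k$ of the pairs.
\end{lemma}

\begin{proof}
There are index sets $T_1,\dots,T_D\subset[k]$ of size at least $c_Dk$ and a point $\hat\theta$ such that
\[
\hat\theta\in\Conv\{\theta^{i_1},\dots,\theta^{i_D}\}\quad\text{for all }i_1\in T_1,\dots,i_D\in T_D.
\]
For $D=1$ this is trivial, with $c_1=1$. For $D\ge2$, apply the selection theorem to $D$ generic perturbations of $(\theta^i)_i$ in the affine hull of $\Delta$. Then let the perturbations tend to zero along a subsequence on which the index sets are constant and the common point converges.

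Let $\hat a_l$ be a centerpoint of $(a^i)_{i\in T_l}$, and suppose that \eqref{eq:survive} holds. If every $T_l$ contained an index $i_l$ with $v^\top\theta^{i_l}<0$, we would have $\hat\theta^\top v<0$. So for some $l$, all $i\in T_l$ satisfy $v^\top\theta^i\ge0$. Since $\hat a_l^\top z\le0$, at least $|T_l|/(p+1)$ of these indices also satisfy $z^\top a^i\le0$. Take $\eta=c_D/(p+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rows}(2)]
Acceptance is a conjunction of two linear inequalities in either argument. The two set systems that it defines therefore have VC dimension bounded in terms of $p$ and $D$. Let $k_1$ and $k_2$ be the sizes given by the net and approximation theorems for this bound and $\varepsilon=\eta/3$. We may assume $n\ge2\max\{p,k_1k_2\}$.

\emph{The estimator.} From the first half of the sample, build the cone $V_m$ and the list $\cL'$ of Section~\ref{sec:method} for rows $1,\dots,m-1$ only. For $m=1$, this list consists of the system with no rows. For $C\in\cL'$, the \emph{$C$-rivals} of an observation $(s,y)$ are the pairs
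\[
\bigl(h_m(x,s),\ f(x,s)-f(y,s)\bigr),\qquad x\in\X(C,s)\setminus\{y\}.
\]
Fix a rule that maps $C$ and $k_1$ observations to a pair in $V_m\times\Delta$. The pair accepts none of their $C$-rivals whenever such a pair exists.

A \emph{candidate} is specified by $C\in\cL'$ and $k_2$ tuples, each of $k_1$ indices from the second half of the sample. Apply the rule to each tuple, and merge the $k_2$ resulting pairs by a fixed choice in Lemma~\ref{lem:merge}. The candidate has weight $\hat\theta$, the rows of $C$, and the rows $\hat a_l^\top h_m(x,s)\le0$ for $l\in[D]$. This makes at most $(m-1)p+D$ rows. A $C$-rival \emph{survives} if it satisfies \eqref{eq:survive}. The estimator returns any candidate under which no rival from the second half survives.

\emph{Such a candidate exists.} By \eqref{eq:cara}, some $C^\circ\in\cL'$ implies the first $m-1$ true rows. Since the true optimum is unique, the true pair $(a_m,\theta^\true)\in V_m\times\Delta$ accepts no $C^\circ$-rival. The rule therefore always succeeds for $C^\circ$. If the second half has no $C^\circ$-rivals, any choice of tuples works.

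Otherwise, let $\mathcal P$ be the finite set of outputs of the rule for $C^\circ$ on tuples from the second half. Group the rivals of the second half according to which members of $\mathcal P$ accept them, and keep one from each of the finitely many groups. Given any distribution on these representatives, take an $(\eta/3)$-net and apply the rule to $k_1$ observations whose rivals include the net. The output accepts no point of the net, so it accepts rivals of total probability less than $\eta/3$.

By the minimax theorem for finite games, there is a distribution on $\mathcal P$ under which every rival is accepted with probability at most $\eta/3$. By the approximation theorem, there are $k_2$ members of $\mathcal P$, with repetition, of which at most $2\eta k_2/3$ accept any given rival. By Lemma~\ref{lem:merge}, no rival survives under the corresponding candidate.

\emph{The error.} If a fresh decision is feasible for the returned model and none of its rivals survives, it is the unique optimum. Each $\hat a_l$ lies in $V_m$. By \eqref{eq:cara}, the probability of infeasibility is thus at most $p\sum_{j<m}\mu_j+Dp\,\mu_m$, which \eqref{eq:mu} controls.

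Let $\xi$ be the probability that a fresh observation has a surviving rival. Given the first half, there are at most $|\cL'|\,n^{k_1k_2}$ specifications of candidates. Each candidate is independent of at least $n/2$ observations of the second half. Hence
\[
\Pr(\xi>\varepsilon)\le(M+1)^{mp}\,n^{k_1k_2}e^{-\varepsilon n/2},
\]
with $M$ as in the proof of part (3). By \eqref{eq:tail}, $\E\xi=O((\log N)/N)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:standard}]
Apply parts (2) and (3) of Theorem~\ref{thm:rows} with $f(x,s)=x$, $h_j(x,s)=(x,-1)$ and $p=D+1$. Then $K^*=m(D+1)-1$, and the returned program has the form \eqref{eq:standard}.
\end{proof}

\section{Statistical Learning Theory: Lower Bounds}\label{app:lower}

\subsection{A Hidden Word}

In all our lower bounds, the true model is indexed by a word, and an observation reveals at most one letter of it.

\begin{lemma}\label{lem:word}
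Let $q,\ell,B\ge1$ and $0\le r\le B$. Suppose that observations $\omega_{k,i,\beta}$, for $k\in[q]$, $i\in[\ell]$ and $\beta\in[B]$, satisfy the following.
\begin{enumerate}
\item[(a)] For each word $t\in[B]^\ell$, some model in the true class imitates $\omega_{k,i,t_i}$ for all $k$ and $i$.
\item[(b)] For each model in the output class there is a $k$ such that, for every $i$, the model explains $\omega_{k,i,\beta}$ for at most $r$ values of $\beta$.
\end{enumerate}
If $\ell=BN$, the minimax error is at least
\begin{equation}\label{eq:large}
\frac1q\Bigl(1-\frac1B\Bigr)\Bigl(1-\frac rB\Bigr).
\end{equation}
For a template, if $(q,B,r)=(1,2,1)$ and $\ell$ is arbitrary, the minimax error is at least
\begin{equation}\label{eq:small}
\tfrac18\min\{1,\ell/N\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $0<\pi\le1/\ell$, and draw $t$ uniformly. Under $P_t$, each pair $(k,i)$ is drawn with probability $\pi/q$ and yields $\omega_{k,i,t_i}$. Any remaining mass is put on a fixed observation that every model imitates. We need this only for templates, where a state with one decision and no rows will do. By (a), $P_t$ satisfies Assumption~\ref{ass:data}.

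Condition on the pairs drawn in the sample, on the letters $t_i$ at the drawn positions, and on the randomness of the estimator. This fixes the output, and hence the index $k$ in (b). At each position $i$ that was not drawn, $t_i$ is still uniform. So the output fails to explain $\omega_{k,i,t_i}$ with probability at least $1-r/B$. The expected number of such positions is $\ell(1-\pi)^N\ge\ell(1-N\pi)$. Averaged over $t$, the expected error is therefore at least
\[
\frac{\ell\pi}q(1-N\pi)\Bigl(1-\frac rB\Bigr).
\]
Take $\pi=1/\ell$ for \eqref{eq:large}, and $\pi=\min\{1/\ell,1/(2N)\}$ for \eqref{eq:small}.
\end{proof}

When $q=1$, we omit the index $k$.

\subsection{Templates}

A \emph{menu} is a finite list of pairs $(F_i,v_i)$, each consisting of a version set and a vector in $\R^D$. It is realized by a right-hand-side state whose decisions are the vectors $e_i$, with $f(e_i,s)=v_i$. For each inequality $u\le c$ defining $F_i$, include the row $h(x)+u(\phi)\le0$, where $h$ is linear, $h(e_i)=-c$, and $h(e_{i'})=-\max_\Phi u$ for $i'\ne i$. Then $e_i$ is feasible exactly when $\phi\in F_i$.

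\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:rate}]
We apply Lemma~\ref{lem:word} three times, with $q=r=1$.

\emph{The width.} Let $B^\ell\le w$. Choose a version set $F$ with inequivalent maximal elements $\phi^t$, $t\in[B]^\ell$. Let $\psi\in F$. By maximality, $\phi^t\preceq\psi$ holds for at most one $t$. For every other $t$, choose $u_t\in U$ and $c_t\in\R$ with $u_t(\psi)<c_t<u_t(\phi^t)$. The inequalities $u_t\le c_t$ define a version set that is a neighborhood of $\psi$ and contains at most one $\phi^t$. By compactness, a finite family $\mathcal G$ of such sets covers $F$.

The state $s_{i,\beta}$ is the menu consisting of the default $(F,0)$ and of $(G,\one)$ for every $G\in\mathcal G$ that contains no $\phi^t$ with $t_i=\beta$. The observed decision is the default. Under $\phi^t$, it is the only feasible decision at $s_{i,t_i}$. This proves (a).

Let $\hat\phi$ be an output. If $\hat\phi\notin F$, it explains none of these observations. Otherwise $\hat\phi\in G$ for some $G\in\mathcal G$. For each $i$, the decision $(G,\one)$ occurs in $s_{i,\beta}$ for all but at most one $\beta$, and it beats the default wherever it occurs. This proves (b).

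If $w=\infty$, let $B\to\infty$ in \eqref{eq:large} to obtain $R_N=1$. Otherwise \eqref{eq:small} holds with $\ell=\lfloor\log_2w\rfloor$.

\emph{The VC dimension.} Let $F_1,\dots,F_\ell$ be as in the definition of $d$, for any finite $\ell\le d$. The $i$th state is the menu $(\Phi,0),(F_i,\one)$, and its two decisions give $\omega_{i,1}$ and $\omega_{i,2}$. Every word is realized by some $\phi$, and no model explains both decisions. So \eqref{eq:small} holds for this $\ell$.

\emph{The objective.} For $i\in[D-1]$, take a menu of three decisions that are always feasible, with features $0$, $e_i-\frac2{3D}\one$ and $\frac1{3D}\one-e_i$. The second is the unique optimum if $\theta_i=1/D$, and the third is if $\theta_i=0$. These values can be chosen freely for $i\in[D-1]$, with $\theta_D$ making up the sum. No weight explains both decisions, since their objective values have a negative sum. So \eqref{eq:small} holds with $\ell=D-1$.

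Finally, $d\ge1$ implies $\max\{d,D-1,\lfloor\log_2w\rfloor\}\ge\Lambda/5$, which gives the constant $1/40$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
The first statement follows from Theorem~\ref{thm:rate} and Proposition~\ref{prop:width}.

For the second, fix an integer $B\ge2/\varepsilon$, and put $\ell=BN$ and $L=B^\ell$. Number positions and letters from $0$, and identify words with the base-$B$ expansions of $0,\dots,L-1$. Let $s_{i,\beta}$ be the program \eqref{eq:gadget} with
\[
\cR=\{\rho\in\Z\mid\lfloor\rho/B^i\rfloor\not\equiv\beta\pmod B\}.
\]
Its last condition is expressed with one more integer variable $\sigma$ by
\[
(\beta+1)B^io\ \le\ \rho-B^{i+1}\sigma\ \le\ \bigl((\beta+B)B^i-1\bigr)o.
\]
When $o=0$, this forces $\sigma=0$. The observed decision is zero. The two parts of Lemma~\ref{lem:gadget} give conditions (a) and (b) of Lemma~\ref{lem:word} with $q=r=1$. By \eqref{eq:large}, the expected error is at least $(1-1/B)^2\ge1-\varepsilon$. The integer variables are $o$, $\rho$ and $\sigma$, and the coefficients have $O(\log L)=O(N)$ bits.
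\end{proof}

\subsection{Unknown Rows}

The remaining two proofs use vectors $a_t\in\R^p$, one for each word $t\in[B]^\ell$, that have positive entries and of which any $p$ are linearly independent. Positive multiples of $(1,\lambda,\dots,\lambda^{p-1})$, for distinct $\lambda>0$, have these properties. Fix a norm on $\R^p$. By compactness of its unit sphere, there is $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
\|\zeta\|=1\quad\Longrightarrow\quad|a_t^\top\zeta|<\kappa\text{ for at most }p-1\text{ words }t.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rows}(1)]
Let $p_0=\min\{p,D\}$. For $\zeta\in\R^p$, let $\bar\zeta\in\R^D$ consist of the first $p_0$ coordinates of $\zeta$, followed by zeros. Scale $a_t$ so that $\bar a_t\in\Delta$, and take $\kappa$ for the maximum norm. The true model for the word $t$ has weight $\bar a_t$, and each of its $m$ rows has coefficient vector $a_t$. The space
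\[
\mathcal E=\Bigl\{z=(z_1,\dots,z_m)\in(\R^p)^m\ \Big|\ \text{the last }p-p_0\text{ coordinates of }\sum_jz_j\text{ vanish}\Bigr\}
\]
has dimension $mp-(p-p_0)=K^*$.

Decisions are pairs $(z,o)\in\mathcal E\times\R$, with
\[
h_j(z,o)=z_j,\qquad f(z,o)=\sum_j\bar z_j+\frac\kappa2\,o\one.
\]
The set $\X(s_{i,\beta})$ consists of the observed decision $(0,0)$ and of all $(z,1)$ such that
\[
z\in\mathcal E,\qquad\|z\|_\infty=1,\qquad\max_j|a_t^\top z_j|\ge\kappa\ \text{ for every }t\text{ with }t_i=\beta.
\]
This is a finite union of polytopes.

We verify (a). Suppose that $(z,1)\in\X(s_{i,t_i})$ is feasible for the word $t$. Then every $a_t^\top z_j$ is nonpositive, and one of them is at most $-\kappa$. Since $z\in\mathcal E$, the objective value is $\sum_ja_t^\top z_j+\kappa/2<0$. Hence $(0,0)$ is the unique optimum.

We verify (b) with $r=p-1$. Consider an output with fewer than $K^*$ rows. If $(0,0)$ is infeasible, the output explains nothing. Otherwise every $\hat b_k\ge0$. As there are fewer rows than $\dim\mathcal E$, some $z\in\mathcal E$ with $\|z\|_\infty=1$ has $\hat a_k^\top z=0$ for all $k$. Replacing $z$ by $-z$ if necessary, we may assume $\hat\theta^\top\sum_j\bar z_j\ge0$. Then $(z,1)$ satisfies all fitted rows and has fitted value at least $\kappa/2$.

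Some block $z_j$ has norm $1$. By \eqref{eq:kappa}, for each $i$, the decision $(z,1)$ is missing from $\X(s_{i,\beta})$ for at most $p-1$ values of $\beta$. For all other values, $(0,0)$ is not optimal.

Now let $B\to\infty$ in \eqref{eq:large} with $q=1$.
\end{proof}

\subsection{The Standard Form}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:standard}]
Let $p=D-2$. Scale $a_t\in\R^p$ to have coordinate sum $1$, and take $\kappa$ in \eqref{eq:kappa} for the $\ell_1$ norm. Write $x=(x_1,x_2,z)$ and $X(g,z)=(g,-g^2,z)$. The true model for the word $t$ has weight $(0,0,a_t)$ and rows
\[
4jx_1+x_2+a_t^\top z\le4j^2,\qquad j\in[m].
\]
At $X(g,z)$, row $j$ reads $a_t^\top z\le(g-2j)^2$.

We use two kinds of index $k$ in Lemma~\ref{lem:word}. The first kind runs over the \emph{anchors}
\[
X(g,\pm e_l)\quad(g=1,3,\dots,2m+1,\ l\in[p]),\qquad X(2j,0)\quad(j\in[m]).
\]
Every anchor is feasible for every true model. For an anchor $k$, and for all $i$ and $\beta$, the observation $\omega_{k,i,\beta}$ has that anchor as its only decision.

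The second kind runs over $j\in[m]$. In $\omega_{j,i,\beta}$, the observed decision is $y_j=X(2j,0)-\frac\kappa2\one$. The other decisions are the points $X(2j,z)$ such that $\|z\|_1=1$ and $|a_t^\top z|\ge\kappa$ for every $t$ with $t_i=\beta$. In total, $q=2(m+1)p+2m\le4mD$.

We verify (a). The true rows have nonnegative coefficients, so $y_j$ is feasible. Its value is $-\kappa/2$. Any other feasible decision of $\omega_{j,i,t_i}$ has $a_t^\top z\le0$, and hence value at most $-\kappa$.

We verify (b) with $r=p-1$. If an output makes some anchor infeasible, take that anchor as $k$. Otherwise consider one of its rows. At $X(g,z)$ it reads $c^\top z+\lambda(g)\le0$, where $\lambda$ is a polynomial of degree at most two. Feasibility of the anchors gives
\[
\lambda(g)+\|c\|_\infty\le0\quad(g=1,3,\dots,2m+1),\qquad\lambda(2j)\le0\quad(j\in[m]).
\]
Call the row \emph{active at $j$} if $\lambda(2j)+\|c\|_\infty>0$. In that case, comparison with $2j\pm1$ shows that $\lambda$ is strictly concave. If the row were active at two indices, $\lambda+\|c\|_\infty$ would be positive at the odd integers between the corresponding points. So each row is active at no more than one index.

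Since $K<mp$, there is a $j$ at which fewer than $p$ rows are active. Choose $z$ with $\|z\|_1=1$ that is orthogonal to their vectors $c$, and choose its sign so that $\hat\theta^\top(0,0,z)\ge0$. The point $X(2j,z)$ satisfies the active rows because $\lambda(2j)\le0$. It satisfies the other rows because $c^\top z\le\|c\|_\infty$. Its fitted value exceeds that of $y_j$ by at least $\kappa/2$. By \eqref{eq:kappa}, for each $i$, this point is a decision of $\omega_{j,i,\beta}$ for all but at most $p-1$ values of $\beta$. This proves (b) with $k=j$.

Letting $B\to\infty$ in \eqref{eq:large} gives $R_N^{\mathrm{std}}(K)\ge1/q\ge1/(4mD)$.
\end{proof}

\end{document}
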